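\documentclass{llncs}
\usepackage{amssymb} \usepackage{amsmath}

\newcommand{\var}{\operatorname{var}}
\newcommand{\cert}{\operatorname{cert}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Ans}{\operatorname{Ans}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\bound}{\operatorname{bound}}
\newcommand{\andp}{\mathbin{\mathrm{AND}}}
\newcommand{\opt}{\mathbin{\mathrm{OPT}}}
\newcommand{\uni}{\mathbin{\mathrm{UNION}}}
\newcommand{\vc}{\mathbin{\mathrm{FILTER}}}
\newcommand{\sel}[1]{\mathrm{SELECT}_{#1}\,}
\newcommand{\sem}[2]{[\![#1]\!]_{#2}}
\newcommand{\loj}{\mathbin{{\sqsupset}\!\!{\Join}}}
\newcommand{\iri}[1]{\mathtt{#1}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Eval}{\mathit{Eval}}

\begin{document}

\title{Weak Monotonicity and Well-Designedness in SPARQL over Finite RDF and Minimal RDFS Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
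\institute{}
\maketitle

\begin{abstract}
Well-designed SPARQL patterns are weakly monotone: new triples may extend
their answers but never retract them. We prove a converse over finite
graphs, after extending well-designedness to nested UNION and SELECT.
A pattern whose filters do not compare two variables is weakly monotone if
and only if some well-designed pattern returns exactly its maximal answers.
For patterns with such comparisons, well-designed patterns with positive
filters characterize in the same way preservation under entailment, with
blank nodes allowed in every position. Both results use set semantics, and
hold for plain RDF and for minimal RDF Schema. The latter case rests on an
extension of Rossman's homomorphism preservation theorem to finite
structures with transitive relations. We also show that the restriction on
filters and the use of SELECT are necessary, and that the rewriting has
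non-elementary cost. For AND/OPT patterns with pairwise distinct constant
predicates over plain RDF, the original notion of well-designedness
suffices, at quadratic cost.
\end{abstract}

\section{Introduction}

SPARQL is the standard query language for RDF. An RDF graph is read under
the open-world assumption: it records some true facts, and others may turn
up later. The operator OPT is meant for this situation, since it adds
information to an answer whenever that information is available. However,
OPT can also express negation, so a query may return answers that further
data would refute.

P\'erez, Arenas and Gutierrez~\cite{PAG06} gave SPARQL its compositional
semantics and singled out the \emph{well-designed} patterns. They proved
that these can be evaluated depth-first and have a normal form, and argued
by example that the remaining patterns are unnatural. Arenas and
P\'erez~\cite{AP11} later supplied a semantic criterion. A pattern fits the
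open-world assumption if it is \emph{weakly monotone}, that is, if each of
its answers survives, possibly with more variables bound, when triples are
added. Well-designed patterns have this property. The question is whether
they express everything that has it.

Arenas and Ugarte~\cite{AU17} showed that they do not, even with UNION at
the top level. They proposed a new operator instead, and proved a
characterization for patterns that are weakly monotone over all graphs,
\emph{including infinite ones}. Their proof uses interpolation and does not
apply to patterns that are weakly monotone only over finite graphs. It also
does not treat RDF Schema (RDFS), the extension that~\cite{PAG06} names as
the main direction for further work.

\paragraph{Contributions}
We read the condition of~\cite{PAG06} as saying that joins and filters use
only variables that are certainly bound. In this form it applies without
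change to nested UNION and SELECT, and ``well designed'' has this extended
meaning below. We work with finite graphs without literals and with set
semantics. Our results are the following.

\begin{itemize}
\item A pattern with no filter atom $?X=?Y$ is weakly monotone if and only
if its maximal answers are the answers of a well-designed pattern. This
gives an effective syntax for the weakly monotone patterns of that
fragment, with no new operator.

\item With atoms $?X=?Y$ allowed, a pattern is preserved under entailment
if and only if its maximal answers are the answers of a well-designed
pattern with positive filters. Here blank nodes may occur in every
position.

\item Both statements also hold under minimal RDFS. To obtain this, we
prove that the homomorphism preservation theorem holds on the finite
structures in which some given binary relations are transitive.

\item Already for patterns built from AND and OPT, the rewriting may need
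SELECT and non-elementary size, and weak monotonicity is undecidable. The
first result fails if atoms $?X=?Y$ are allowed.

\item Over plain RDF, a weakly monotone AND/OPT pattern with pairwise
distinct constant predicates is equivalent to a pattern of quadratic size
that is well designed in the original sense.
\end{itemize}

\subsection{Related Work}

\paragraph{Works on open-world fragments of SPARQL.}
The closest work is~\cite{AU17}. It shows that a pattern that is weakly
monotone over finite and infinite graphs has the same maximal answers as an
OPT-free pattern, and it adds an operator NS that extracts maximal answers.
That theorem permits all equality filters. Ours assumes monotonicity on
finite graphs only, covers minimal RDFS, and replaces NS by well-designed
uses of OPT. The description of the answers of a well-designed pattern as
maximal partial matches comes from~\cite{PAG09}, and pattern trees
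from~\cite{LPPS13}. Certainly bound variables are used for optimization
in~\cite{SML10}. Well-designed CONSTRUCT queries are related to existential
positive logic in~\cite{KRU15}. The weakly well-designed patterns
of~\cite{KK18} extend the original class in another direction and need not
be weakly monotone.

\paragraph{Works on preservation theorems in the finite.}
Many classical preservation theorems fail on finite structures;
see~\cite{DS21,Kup23}. Ajtai and Gurevich~\cite{AG94} exhibit such a
failure in the presence of inequalities, and our counterexample with
$?X=?Y$ is of the same kind. The main exception is Rossman's
theorem~\cite{Ros08}, which we use as a black box. For plain RDF it is the
only deep ingredient, and it is reached through the folklore observation
that a monotone formula without equality is preserved under homomorphisms.
A preservation theorem need not pass to a subclass of structures, because
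its hypothesis becomes weaker there. Relativized versions are known for
sparse classes~\cite{ADK06} and, for queries that ask for a homomorphism
into fixed templates, for certain axiomatic classes~\cite{Ham17}. We know
of no earlier proof of the full theorem for transitive relations.

\paragraph{Organization of the paper}
Section~\ref{sec:syntax} defines the language and extends
well-designedness. Section~\ref{sec:main} states the preservation theorems,
and Section~\ref{sec:limits} examines how far they can be improved.
Section~\ref{sec:concl} concludes. The proofs are in
Appendix~\ref{app:proofs}.

\section{Syntax and Semantics}\label{sec:syntax}

Fix disjoint infinite sets of IRIs, blank nodes and variables. A
\emph{term} is an IRI or a blank node, and a \emph{dataset} is a finite set
of triples of terms. We consider two \emph{regimes}. In the \emph{simple
regime} we put $\cl(D)=D$. In the \emph{RDFS regime} the five
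\emph{reserved} IRIs $\iri{sp}$, $\iri{sc}$, $\iri{type}$, $\iri{dom}$,
$\iri{range}$ may occur in datasets only as predicates, and $\cl(D)$ is the
closure of $D$ under the rules of minimal RDFS~\cite{MPG09}:
\[
\begin{array}{ll}
(a,\iri{sp},b),(b,\iri{sp},c)\Rightarrow(a,\iri{sp},c), &
(a,\iri{sp},b),(x,a,y)\Rightarrow(x,b,y),\\
(a,\iri{sc},b),(b,\iri{sc},c)\Rightarrow(a,\iri{sc},c), &
(a,\iri{sc},b),(x,\iri{type},a)\Rightarrow(x,\iri{type},b),\\
(a,\iri{dom},b),(x,a,y)\Rightarrow(x,\iri{type},b),\quad &
(a,\iri{range},b),(x,a,y)\Rightarrow(y,\iri{type},b).
\end{array}
\]
A dataset is \emph{closed} if $\cl(D)=D$.

\subsection{Graph patterns}

A \emph{triple pattern} is a triple of IRIs and variables. \emph{Patterns}
are built from triple patterns by $P_1\andp P_2$, $P_1\opt P_2$,
$P_1\uni P_2$, $P\vc R$ and $\sel{V}P$, where $V$ is a finite set of
variables. We write $\var(P)$ for the variables of $P$ that are not
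projected away, so $\var(\sel{V}P)=\var(P)\cap V$. In $P\vc R$, the
condition $R$ is a Boolean combination of atoms $\bound(?X)$, $?X=c$ and
$?X=?Y$, with variables in $\var(P)$ and $c$ an IRI. Atoms of the last kind
are \emph{variable comparisons}. An equality with an unbound variable is
false. A pattern is \emph{positive} if all its conditions are conjunctions
of equalities.

A \emph{mapping} is a finite partial function from variables to terms. Two
mappings are \emph{compatible} if their union is a mapping. For sets of
mappings, $\Omega_1\Join\Omega_2$ consists of the unions of compatible
pairs, $\Omega_1\smallsetminus\Omega_2$ consists of the members of
$\Omega_1$ compatible with no member of $\Omega_2$, and
$\Omega_1\loj\Omega_2=(\Omega_1\Join\Omega_2)\cup(\Omega_1\smallsetminus\Omega_2)$.
As in~\cite{PAG06}, a triple pattern has the value
$\sem{t}{D}=\{\mu\mid\dom(\mu)=\var(t),\ \mu(t)\in D\}$. The operators AND,
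OPT and UNION denote $\Join$, $\loj$ and $\cup$, and FILTER keeps the
mappings that satisfy its condition. Finally, $\sel{V}$ restricts every
mapping to $V$.

The \emph{answers} of $P$ on $D$ are $\Ans(P,D)=\sem{P}{\cl(D)}$. Patterns
are \emph{equivalent} if they have the same answers on all datasets. We
write $\mu\sqsubseteq\Omega$ if some member of $\Omega$ extends or equals
$\mu$, and $\max\Omega$ for the members of $\Omega$ with no proper
extension in $\Omega$. If $P$ uses neither UNION nor SELECT, then distinct
answers are incompatible~\cite[proof of Lemma~2]{PAG06}, so all answers are
maximal.

\subsection{Two open-world properties}

An \emph{instantiation} is a function on terms that fixes every IRI. A
dataset $D'$ \emph{entails} $D$ if $h(D)\subseteq\cl(D')$ for some
instantiation $h$.

\begin{definition}
A pattern $P$ is \emph{weakly monotone} if $D\subseteq D'$ and
$\mu\in\Ans(P,D)$ imply $\mu\sqsubseteq\Ans(P,D')$. It is \emph{preserved
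under entailment} if, for every instantiation $h$, the conditions
$h(D)\subseteq\cl(D')$ and $\mu\in\Ans(P,D)$ imply
$h\circ\mu\sqsubseteq\Ans(P,D')$.
\end{definition}

A pattern cannot tell blank nodes from unreserved IRIs that it does not
mention. Hence weak monotonicity and equivalence do not change if blank
nodes are forbidden, either as predicates or altogether. Allowing them in
every position matters only for preservation under entailment. The choice
of regime matters for both properties.

\begin{example}\label{ex:rdfs}
Let $B=(?X,\iri{type},?C)\andp(?C,\iri{sc},?E)$, and let $P$ be
\[
\big(B\opt((?X,\iri{type},?E)\andp(?X,\iri{type},?Y))\big)\opt(?X,\iri{name},?Y).
\]
In the simple regime, $P$ has an answer with $?Y\mapsto n$ on the dataset
$\{(x,\iri{type},c)$, $(c,\iri{sc},e)$, $(x,\iri{name},n)\}$. It loses this
answer when $(x,\iri{type},e)$ is added. In the RDFS regime the first
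optional part always matches, so $P$ is equivalent to
$B\andp(?X,\iri{type},?Y)$ and is weakly monotone.
\end{example}

\subsection{Well-designed patterns with UNION and SELECT}

The \emph{certain} variables of a pattern are defined by $\cert(t)=\var(t)$
and
\[
\begin{array}{l}
\cert(P_1\andp P_2)=\cert(P_1)\cup\cert(P_2),\\
\cert(P_1\uni P_2)=\cert(P_1)\cap\cert(P_2),\\
\cert(P_1\opt P_2)=\cert(P_1\vc R)=\cert(P_1),\\
\cert(\sel{V}P_1)=\cert(P_1)\cap V.
\end{array}
\]

\begin{definition}\label{def:wd}
A pattern is \emph{well designed} if
\begin{enumerate}
\item $\var(P_1)\cap\var(P_2)\subseteq\cert(P_1)\cap\cert(P_2)$ for each of
its subpatterns $P_1\andp P_2$ and $P_1\opt P_2$, and
\item $\var(R)\subseteq\cert(P_1)$ for each of its subpatterns $P_1\vc R$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:wd}
On patterns without UNION and SELECT, Definition~\ref{def:wd} agrees with
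the definition in~\cite{PAG06}. In both regimes, well-designed patterns are
weakly monotone, and positive well-designed patterns are preserved under
entailment.
\end{proposition}

\begin{example}
Let $t_0=(?A,\iri{name},?N)$, $t_1=(?A,\iri{email},?E)$,
$t_2=(?A,\iri{phone},?T)$ and $t_3=(?E,?R,?T)$. The pattern
\[
((t_0\opt t_1)\opt t_2)\opt(t_1\andp t_2\andp t_3)
\]
asks for a link between two optional values when both exist. It is not well
designed. With $K=(t_1\andp t_2)\opt t_3$, it is equivalent to the
well-designed pattern $t_0\opt((t_1\opt K)\uni(t_2\opt K))$.
\end{example}

\section{Preservation Theorems over Finite Graphs}\label{sec:main}

\subsection{Completeness of well-designed patterns}

We say that $W$ \emph{returns the maximal answers of} $P$ if
$\Ans(W,D)=\max\Ans(P,D)$ for every dataset $D$. Our main result is a
converse of Proposition~\ref{prop:wd}.

\begin{theorem}\label{thm:main}
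The following hold in the simple regime and in the RDFS regime.
\begin{enumerate}
\item A pattern $P$ without variable comparisons is weakly monotone if and
only if some well-designed pattern $W$ without variable comparisons returns
the maximal answers of $P$.
\item An arbitrary pattern $P$ is preserved under entailment if and only if
some positive well-designed pattern $W$ returns the maximal answers of $P$.
\end{enumerate}
In each case, if $P$ has the property, then $W$ can be computed from $P$.
\end{theorem}

If $P$ has no UNION and no SELECT, all its answers are maximal. For the
fragment in which well-designedness was introduced we therefore get exact
equivalence.

\begin{corollary}
In both regimes, an AND/OPT/FILTER pattern without variable comparisons is
weakly monotone if and only if it is equivalent to a well-designed pattern,
which may use UNION and SELECT.
\end{corollary}

Non-maximal answers can be put back. Let $P\mathbin{\downarrow}W$ be the
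UNION, over all $V\subseteq\var(P)\cap\var(W)$, of the patterns
\[
(P\vc R_V)\andp\sel{V}(W\vc R'_V).
\]
Here $R_V$ says that the bound variables are exactly those in $V$, $R'_V$
says that all variables in $V$ are bound, and empty conditions are omitted.
This pattern returns the answers of $P$ that some answer of $W$ extends or
equals. So $W\uni(P\mathbin{\downarrow}W)$ always has the same maximal
answers as $W$, and it is equivalent to $P$ when $W$ returns the maximal
answers of $P$. This gives an effective syntax.

\begin{corollary}
In both regimes, a pattern without variable comparisons is weakly monotone
if and only if it is equivalent to a pattern
$W\uni(P\mathbin{\downarrow}W)$, where $W$ is well designed and neither $W$
nor $P$ has variable comparisons.
\end{corollary}

The proof of Theorem~\ref{thm:main} produces a normal form. For sets
$V\subseteq\var(P)$, it finds an OPT-free pattern $U_V$ whose answers are
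the mappings with domain $V$ that extend to an answer of $P$. It then takes
$W=N_\emptyset$, where
\begin{equation}\label{eq:nf}
N_V\;=\;U_V\opt\Big(\mathop{\mathrm{UNION}}_{?Y\notin V}N_{V\cup\{?Y\}}\Big).
\end{equation}
This form keeps the feature for which well-designed patterns were
introduced: the depth-first procedure of~\cite{PAG06} evaluates it
correctly, with the $U_V$ treated as leaves (Remark~\ref{rem:df}).

\subsection{Homomorphism preservation with transitive relations}

The difficulty lies in finding the patterns $U_V$. We write $A\to B$ if
there is a homomorphism from $A$ to $B$. A \emph{basis} of a sentence
$\varphi$ in a class $\mathcal K$ is a finite set of models of $\varphi$ in
$\mathcal K$ such that every model $A\in\mathcal K$ of $\varphi$ satisfies
$G\to A$ for some $G$ in the set. We use Rossman's theorem~\cite{Ros08} in
the following form.

\begin{quote}
\emph{If a first-order sentence over a finite relational signature is
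preserved under homomorphisms between finite structures, then it has a
basis in the class of all finite structures, and a basis can be computed
from the sentence.}
\end{quote}

This does not suffice for RDFS. By Example~\ref{ex:rdfs}, a pattern may be
monotone on closed datasets only. Composing it with $\cl$ restores
monotonicity on all datasets, but transitive closure is not first-order. We
therefore prove the following.

\begin{theorem}\label{thm:hpt}
Let $\sigma$ be a finite relational signature that includes binary symbols
$<_1,\dots,<_m$, and let $\Tr$ be the class of finite $\sigma$-structures
in which these relations are transitive. Every first-order sentence that is
preserved under homomorphisms between members of $\Tr$ has a basis in
$\Tr$, computable from the sentence. In particular, it is equivalent on
$\Tr$ to an existential positive sentence.
\end{theorem}

The proof has two steps. First, a model with a long strict chain is split
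into two strands, and the strands are reconnected so that the longest
chains are broken. By locality the sentence does not notice the change.
Repeating this bounds the length of all strict chains. Second, transitive
relations with short strict chains can be presented by existential positive
formulas over unconstrained structures, and Rossman's theorem applies to
those.

\section{On the Limits of the Rewriting}\label{sec:limits}

One might hope that patterns built from AND and OPT alone admit a simpler
rewriting, or that variable comparisons could be allowed in the first part
of Theorem~\ref{thm:main}. Neither is the case. Let $\tow(0)=1$ and
$\tow(i+1)=2^{\tow(i)}$.

\begin{theorem}\label{thm:limits}
The following hold in both regimes.
\begin{enumerate}
\item Some weakly monotone AND/OPT pattern is not equivalent to any
well-designed pattern without SELECT.
\item For $n\geq1$ there are weakly monotone AND/OPT patterns of size
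$2^{O(n)}$ all of whose well-designed equivalents have at least $\tow(n-1)$
triple patterns.
\item Weak monotonicity of AND/OPT patterns is undecidable.
\item Some weakly monotone pattern built from AND, OPT and filters $?X=?Y$
is not equivalent to any well-designed pattern.
\end{enumerate}
\end{theorem}

The patterns in this theorem use the same predicate several times. Without
such repetitions, the original definition of~\cite{PAG06} is already
complete.

\begin{theorem}\label{thm:sjf}
Let $P$ be an AND/OPT pattern whose triple patterns have pairwise distinct
IRIs as predicates. In the simple regime, $P$ is weakly monotone if and
only if it is equivalent to a well-designed AND/OPT pattern. That pattern
can be chosen of size $O(|P|^2)$.
\end{theorem}

\section{Conclusions}\label{sec:concl}

With nested UNION and SELECT, well-designed patterns express the maximal
answers of every weakly monotone pattern without variable comparisons, and
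of every pattern that is preserved under entailment. This holds over finite
graphs, with or without minimal RDFS. For these queries, unrestricted use
of OPT can make a pattern much shorter, but it gives no new maximal
answers.

Our proof for RDFS needs the reserved IRIs to occur only as predicates. We
do not know whether the theorem holds without this restriction, or for
richer rule sets such as OWL~2~RL. More generally, one may ask for which
Datalog programs the homomorphism preservation theorem holds on their
finite models. We have not treated bag semantics or property paths.

\appendix

\section{Proofs and Intermediate Results}\label{app:proofs}

\subsection{Some technical results}

Let $P^+$ be obtained from $P$ by replacing, recursively, each
$P_1\opt P_2$ with $P_1\uni(P_1\andp P_2)$. Every mapping in $\sem{P^+}{D}$
binds all of $\cert(P)$. Since $P^+$ has no OPT, the set $\sem{P^+}{D}$
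grows with $D$.

\begin{lemma}\label{lem:plus}
For every pattern $P$ we have $\sem{P}{D}\subseteq\sem{P^+}{D}$. If $P$ is
well designed, then $\nu\sqsubseteq\sem{P}{D}$ for every
$\nu\in\sem{P^+}{D}$.
\end{lemma}

\begin{proof}
The inclusion is immediate by induction. We prove the second claim by
induction as well. The cases of triple patterns, UNION and SELECT are
clear.

Let $P$ be $P_1\andp P_2$ or $P_1\opt P_2$, and let $\nu=\nu_1\cup\nu_2$
with $\nu_i\in\sem{P_i^+}{D}$. Choose $\mu_i\in\sem{P_i}{D}$ extending
$\nu_i$. A variable bound by both $\mu_1$ and $\mu_2$ is certain in both
operands, so it is already bound by $\nu_1$ and $\nu_2$, which agree on it.
Thus $\mu_1\cup\mu_2$ belongs to $\sem{P}{D}$ and extends $\nu$. For OPT
there is also the case $\nu\in\sem{P_1^+}{D}$. It follows because every
member of $\sem{P_1}{D}$ extends to a member of $\sem{P}{D}$.

For $P_1\vc R$, the mapping $\nu$ binds all variables of $R$, so each of
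its extensions satisfies $R$. \qed
\end{proof}

\begin{lemma}\label{lem:witness}
Let $W$ be well designed with $n$ triple patterns, and let
$\mu\in\sem{W}{D}$. Then $\mu\sqsubseteq\sem{W}{D_0}$ for some
$D_0\subseteq D$ with at most $n$ triples. If $W$ has no SELECT, then $D_0$
can be chosen so that each of its terms is a value of $\mu$ or occurs in
$W$.
\end{lemma}

\begin{proof}
A derivation of $\mu\in\sem{W^+}{D}$ selects one operand at each UNION that
it visits, so it matches each triple pattern of $W$ at most once. Let $D_0$
consist of the matched triples. Then $\mu\in\sem{W^+}{D_0}$, and
Lemma~\ref{lem:plus} applies. \qed
\end{proof}

Given a pattern $P$, let $C$ be the set of its IRIs, together with the
reserved IRIs in the RDFS regime. A \emph{$C$-map} is a function $h$ from a
finite set of terms $S\supseteq C$ to terms that fixes each member of $C$
and sends no other term into $C$. Evaluation of $P$ and closure commute
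with injective $C$-maps. For a dataset $E$, put
$h^{-1}(E)=\{t\in S^3\mid h(t)\in E\}$. This is a dataset. It is closed
whenever $E$ is, because $h$ sends instances of rules to instances of
rules.

\begin{lemma}\label{lem:pull}
Let $P$ have no variable comparisons, and let $h$ be a $C$-map on $S$ whose
image contains all terms of $E$. For every mapping $\mu$ with values in
$S$,
\[
\mu\in\sem{P}{h^{-1}(E)}\iff h\circ\mu\in\sem{P}{E}.
\]
The same holds with $\sqsubseteq$ in place of $\in$.
\end{lemma}

\begin{proof}
We use the following lifting property. If $\nu$ takes its values among the
terms of $E$ and is compatible with $h\circ\mu$, then $\nu=h\circ\nu'$ for
some $\nu'$ compatible with $\mu$. To obtain $\nu'$, copy $\mu$ on the
shared variables and choose preimages elsewhere.

We argue by induction on $P$. Triple patterns and UNION are immediate. The
mappings $\mu$ and $h\circ\mu$ satisfy the same atoms $\bound(?X)$ and
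$?X=c$, which settles FILTER. A mapping lies in a join exactly when it is
the union of two of its restrictions, one from each operand. This settles
AND and the joined part of OPT. By lifting and the induction hypothesis,
$\mu$ is compatible with a member of $\sem{P_2}{h^{-1}(E)}$ exactly when
$h\circ\mu$ is compatible with a member of $\sem{P_2}{E}$. This settles the
difference part of $P_1\opt P_2$. Lifting an extension of $h\circ\mu$
settles SELECT and the claim about $\sqsubseteq$. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:wd}}

The definition in~\cite{PAG06} requires that, for each subpattern
$P'=P_1\opt P_2$, a variable that occurs in $P_2$ and outside $P'$ also
occurs in $P_1$. Suppose this holds. An induction on subpatterns shows that
a variable occurring both inside and outside a subpattern is certain in it.
This gives Definition~\ref{def:wd}.

Conversely, assume Definition~\ref{def:wd}, and let $?X$ occur in $P_2$ and
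outside $P'$. Let $Q$ be the largest subpattern containing $P'$ in which
$?X$ occurs only inside $P'$. Then $?X$ occurs in the other operand, or in
the condition, of the parent of $Q$. Hence $?X\in\cert(Q)$. As $?X$ occurs
nowhere else in $Q$, it belongs to $\cert(P')\subseteq\var(P_1)$.

Weak monotonicity follows from Lemma~\ref{lem:plus}, since $\cl$ and $P^+$
are monotone. Now let $P$ be positive and $h(D)\subseteq\cl(D')$. Then
$h(\cl(D))\subseteq\cl(D')$, and an induction on $P^+$ shows that $h$ sends
$\Ans(P^+,D)$ into $\Ans(P^+,D')$. Lemma~\ref{lem:plus} finishes the proof.
\qed

\subsection{Proof of Theorem~\ref{thm:hpt}}

We allow the empty structure. This does not affect Rossman's theorem, since
if the empty structure is a model, it forms a basis by itself. Let
$\varphi$ be preserved under homomorphisms in $\Tr$, let $r$ be its
quantifier rank, and put $H=2\cdot3^r+1$.

For a transitive relation $<$ on a finite set, write $a\ll b$ if $a<b$ and
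not $b<a$. This is a strict partial order. The \emph{level} $\ell(a)$ is
the largest number of steps in a $\ll$-chain that ends in $a$. The
\emph{height} of $<$ is the largest level, or $0$ if the set is empty. If
$a<b$ and $b<a$, then $a$ and $b$ have the same $\ll$-predecessors.
Consequently,
\begin{equation}\label{eq:level}
a<b\ \text{ implies }\ \ell(a)\le\ell(b),\ \text{ with equality if and only if }\ b<a.
\end{equation}

\begin{lemma}\label{lem:height}
For every model $A\in\Tr$ of $\varphi$ there is a model $B\in\Tr$ of
$\varphi$ such that $B\to A$ and every $<_j$ has height at most $H$ in $B$.
\end{lemma}

\begin{proof}
Suppose that $<_j$ has height $n>H$ in $A$, with level function $\ell$. We
find a model in $\Tr$ that maps to $A$, in which $<_j$ has smaller height
and no other $<_i$ has larger height. The lemma then follows by induction
on the sum of the heights.

A \emph{layered graph} is a finite directed graph $L$ with a function
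$\lambda$ from its vertices to $\{0,\dots,n\}$, such that each edge raises
$\lambda$ by one. Write $u\trianglelefteq v$ if $u=v$, or $(u,v)$ is an
edge, or $\lambda(v)\ge\lambda(u)+2$. This relation is transitive, because
two steps that are not equalities raise $\lambda$ by at least two.

Let $A[L]$ be the structure with universe
$\{(a,u)\mid\ell(a)=\lambda(u)\}$ in which
\[
(a,u)<_j(b,v)\iff a<_jb\ \text{ and }\ u\trianglelefteq v.
\]
Every other relation holds of a tuple exactly when it holds in $A$ of the
first components. Then $A[L]\in\Tr$, and projection is a homomorphism to
$A$. For $i\ne j$, projection sends $\ll_i$-chains to $\ll_i$-chains, so
the height of $<_i$ does not grow. We need two further facts.
\begin{enumerate}
\item[(a)] If $L$ has a directed path $u_0,\dots,u_n$ through all layers,
then $A\to A[L]$. Indeed, $u_i\trianglelefteq u_k$ whenever $i\le k$. By
(\ref{eq:level}), the map $a\mapsto(a,u_{\ell(a)})$ is a homomorphism.
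\item[(b)] If $L$ has no such path, then $<_j$ has height less than $n$ in
$A[L]$. Indeed, if $(a,u)<_j(b,v)$ and $\lambda(u)=\lambda(v)$, then $u=v$,
and $b<_ja$ by (\ref{eq:level}). So $(b,v)<_j(a,u)$. Every $\ll_j$-step in
$A[L]$ therefore raises $\lambda$. A chain with $n$ steps would raise it by
exactly one each time, and would trace a path through all layers.
\end{enumerate}

Write $[p,q]$ for a directed path with one vertex in each of the layers
$p,\dots,q$. Consider the disjoint unions
\[
L_1=[0,n]\sqcup[1,n-1],\qquad L_0=[0,n-1]\sqcup[1,n],
\]
as structures with an edge relation and a unary predicate for each layer.
They become isomorphic when layer $n$ is deleted, and also when layer $0$
is deleted. Use the first isomorphism on the layers up to $n/2$ and the
second on the others. This gives a bijection from $L_1$ to $L_0$. Since
$n/2\ge3^r+1$, a ball of radius $3^r$ around a vertex of the first kind
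avoids layer $n$, and one around a vertex of the second kind avoids layer
$0$. So the bijection preserves the isomorphism types of these pointed
balls. By Hanf locality~\cite[Chapter~4]{Lib04}, which holds with radius
$3^r$ in every finite relational signature, Duplicator wins the $r$-round
Ehrenfeucht--Fra\"iss\'e game on $L_1$ and $L_0$.

She then also wins on $A[L_1]$ and $A[L_0]$. She copies the first component
of each move and follows her strategy on the second. The reply is legal
because the strategy preserves layers. It is winning because all atomic
formulas are determined by the first components together with the
equalities, edges and layers of the second components.

By (a) and preservation, $A[L_1]\models\varphi$. Hence
$A[L_0]\models\varphi$, and by (b) this is the required model. \qed
\end{proof}

Short strict chains do not make transitive closure first-order, because a
class of mutually related elements can be arbitrarily large. The next
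construction avoids this problem by storing the name of the class inside
each element.

\begin{lemma}\label{lem:gamma}
There are a finite relational signature $\sigma'$ and a computable
operation $\Gamma$ from finite $\sigma'$-structures to $\Tr$ such that:
\begin{enumerate}
\item $Y\to Y'$ implies $\Gamma(Y)\to\Gamma(Y')$;
\item one can compute a first-order sentence $\varphi'$ such that
$Y\models\varphi'$ if and only if $\Gamma(Y)\models\varphi$;
\item every $B\in\Tr$ with all heights at most $H$ is isomorphic to some
$\Gamma(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The signature $\sigma'$ keeps the symbols of $\sigma$ other than the $<_j$.
It also has a binary symbol $E_j$ and a unary symbol $O_j$ for each
$j\le m$, and an $(m+1)$-ary symbol $F_{\bar\imath}$ for each
$\bar\imath\in\{0,\dots,H\}^m$.

The elements of $\Gamma(Y)$ are the tuples $(x,\bar c,\bar\imath)$ with
$(x,\bar c)\in F_{\bar\imath}^Y$. A symbol other than the $<_j$ holds of
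some elements when it holds in $Y$ of their first components. We put
$(x,\bar c,\bar\imath)<_j(y,\bar d,\bar k)$ if either
\begin{itemize}
\item $c_j=d_j$, $i_j=k_j$ and $c_j\in O_j^Y$, or
\item $Y$ has an $E_j$-walk from $c_j$ to $d_j$ whose length $s$ satisfies
$1\le s\le k_j-i_j$.
\end{itemize}
This relation is transitive: a step of the first kind leaves $(c_j,i_j)$
unchanged, and for two steps of the second kind the lengths add.

Elements are tuples of fixed length with a tag from a finite set, and the
walks have length at most $H$. So the universe and the relations of
$\Gamma(Y)$ are defined in $Y$ by existential positive formulas. A
homomorphism, applied to $x$ and $\bar c$, preserves these formulas, which
gives (1). Substituting the formulas into $\varphi$ gives (2).

For (3), call $a$ and $b$ \emph{$j$-equivalent} if $a=b$ or $a<_jb<_ja$.
Let $\rho_j(a)$ be a fixed representative of the class of $a$, and let
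$\ell_j$ be the level function of $<_j$. The structure $Y$ has the universe
of $B$ and inherits its relations other than the $<_j$. Let $E_j$ be
$\ll_j$, and let $O_j=\{a\mid a<_ja\}$. For each $a$, put
$(a,\rho_1(a),\dots,\rho_m(a))$ into $F_{(\ell_1(a),\dots,\ell_m(a))}$.
Taking first components is then a bijection from $\Gamma(Y)$ to $B$. The
first clause above holds exactly when $a<_jb$ and $b<_ja$, and the second
exactly when $a\ll_jb$. So the bijection is an isomorphism. \qed
\end{proof}

We can now prove the theorem. By Lemma~\ref{lem:gamma}(1,2), the sentence
$\varphi'$ is preserved under homomorphisms between all finite
$\sigma'$-structures. Let $Y_1,\dots,Y_s$ be a basis given by Rossman's
theorem. Each $\Gamma(Y_i)$ is a model of $\varphi$ in $\Tr$. Given any
model $A\in\Tr$, take $B$ from Lemma~\ref{lem:height} and $Y$ with
$\Gamma(Y)\cong B$. Then $Y\models\varphi'$, so $Y_i\to Y$ for some $i$.
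Therefore
\[
\Gamma(Y_i)\to\Gamma(Y)\cong B\to A.
\]
Thus $\Gamma(Y_1),\dots,\Gamma(Y_s)$ is a basis of $\varphi$ in $\Tr$. The
disjunction of the canonical conjunctive queries of these structures is
equivalent to $\varphi$ on $\Tr$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Both open-world properties depend only on the maximal answers, so the
``if'' directions follow from Proposition~\ref{prop:wd}. We prove the
converses together. In \emph{case 1}, $P$ is weakly monotone and has no
variable comparisons. In \emph{case 2}, $P$ is preserved under entailment.
It suffices to find $W$ with $\sem{W}{D}=\max\sem{P}{D}$ for all closed
$D$.

\begin{lemma}\label{lem:hom}
Let $D$ and $E$ be closed, and let $h$ be a $C$-map with $h(D)\subseteq E$.
Then $\mu\sqsubseteq\sem{P}{D}$ implies $h\circ\mu\sqsubseteq\sem{P}{E}$.
In case 2 this holds for every $h$ that fixes $C$ pointwise and satisfies
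$h(D)\subseteq E$.
\end{lemma}

\begin{proof}
In case 1, extend $h$ to fresh terms so that it remains a $C$-map and its
image contains all terms of $E$. The dataset $h^{-1}(E)$ is closed and
contains $D$. By weak monotonicity $\mu\sqsubseteq\sem{P}{h^{-1}(E)}$, and
Lemma~\ref{lem:pull} applies.

In case 2, rename the terms of $D$ outside $C$ injectively into blank
nodes. After this renaming, $h$ is the restriction of an instantiation, and
the hypothesis applies. \qed
\end{proof}

\begin{lemma}\label{lem:basis}
For every $V\subseteq\var(P)$ one can compute a finite set $\mathcal B_V$
of pairs $(G,\gamma)$, where $G$ is closed, $\dom(\gamma)=V$ and
$\gamma\sqsubseteq\sem{P}{G}$, with the following property. If $D$ is
closed, $\dom(\mu)=V$ and $\mu\sqsubseteq\sem{P}{D}$, then
$h(G)\subseteq D$ and $h\circ\gamma=\mu$ for some
$(G,\gamma)\in\mathcal B_V$ and some $C$-map $h$.
\end{lemma}

\begin{proof}
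We treat the RDFS regime. For the simple regime, omit everything that
concerns reserved IRIs and closure.

Take a signature with a ternary symbol $T$, binary symbols $<_{\iri{sp}}$
and $<_{\iri{sc}}$, and unary symbols $J$, $K_c$ for $c\in C$, and $M_{?X}$
for $?X\in V$. Let $\Tr$ consist of the finite structures in which both
binary relations are transitive.

Each $A\in\Tr$ describes a dataset over the disjoint union $J^A\sqcup C$,
where we regard the members of $J^A$ as terms outside $C$. A term in $J^A$
is \emph{represented} by itself, and $c\in C$ is represented by every
member of $K_c^A$. A triple $(s,p,o)$ is \emph{raw} if $s$ and $o$ are not
reserved and one of the following holds:
\begin{itemize}
\item $p\in\{\iri{sp},\iri{sc}\}$, and $s,o$ have representatives related
by $<_p$;
\item $p\notin\{\iri{sp},\iri{sc}\}$, and $s,p,o$ have representatives
related by $T$.
\end{itemize}
Let $\Delta(A)$ be the closure of the set of raw triples. Let $\varphi_V$
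be the following property of $A$: there is a mapping
$\gamma\sqsubseteq\sem{P}{\Delta(A)}$ with domain $V$ such that each
$\gamma(?X)$ has a representative in $M_{?X}^A$.

\emph{The property is first-order.} Reserved IRIs do not occur as subjects
or objects. The closure can therefore be computed in four stages. First
close the $\iri{sp}$- and $\iri{sc}$-triples transitively. Then apply, for
one round each and in this order, the other $\iri{sp}$-rule, the domain and
range rules, and the other $\iri{sc}$-rule. No stage enables a new
conclusion of itself or of an earlier stage.

Only the first stage needs attention. Consider a shortest nonempty walk of
raw $p$-triples between two given terms, with $p\in\{\iri{sp},\iri{sc}\}$.
Its interior vertices are distinct, so at most $|C|+2$ of its positions
hold members of $C$. No three consecutive vertices lie in $J^A$, because
$<_p$ is transitive. So its length is bounded in terms of $|C|$, and
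$\Delta(A)$ is first-order definable in $A$. For each fixed domain, the
answers of $P$ with that domain are first-order definable in the dataset,
by a direct induction on $P$ (see also~\cite{AnG08}). Hence $\varphi_V$ is
expressed by a sentence, which can be computed.

\emph{The property is preserved under homomorphisms in $\Tr$.} Let
$f\colon A\to A'$ be a homomorphism. Let $\hat f$ be the $C$-map that acts
as $f$ on $J^A$. If $a$ represents $e$, then $f(a)$ represents $\hat f(e)$.
So $\hat f$ sends raw triples to raw triples, and
$\hat f(\Delta(A))\subseteq\Delta(A')$. By Lemma~\ref{lem:hom}, if $\gamma$
witnesses $\varphi_V$ in $A$, then $\hat f\circ\gamma$ witnesses it in
$A'$.

By Theorem~\ref{thm:hpt}, $\varphi_V$ has a basis $A_1,\dots,A_s$ in $\Tr$.
Choose a witness $\gamma_i$ for each $A_i$, and let $\mathcal B_V$ consist
of the pairs $(\Delta(A_i),\gamma_i)$.

Let $D$ and $\mu$ be as in the statement. Define $A$ on the union of $C$
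and the terms of $D$. Let $J$ be the complement of $C$, and put
$K_c=\{c\}$, $M_{?X}=\{\mu(?X)\}$, $T=D$ and
${<_p}=\{(s,o)\mid(s,p,o)\in D\}$. Since $D$ is closed, $A\in\Tr$ and
$\Delta(A)=D$. Thus $A\models\varphi_V$, and there is a homomorphism
$f\colon A_i\to A$ for some $i$. Then $\hat f(\Delta(A_i))\subseteq D$.
Each element of $A$ represents only itself, so $\mu$ is the only witness in
$A$. Hence $\hat f\circ\gamma_i=\mu$. \qed
\end{proof}

Call $V$ \emph{live} if $V\subseteq\var(P)$ and $\mathcal B_V\ne\emptyset$.
If $V$ is not live, no answer of $P$ binds all of $V$.

\begin{lemma}\label{lem:U}
For each live $V$ one can compute an OPT-free well-designed pattern $U_V$
with $\var(U_V)=\cert(U_V)=V$ such that, for all closed $D$,
\[
\sem{U_V}{D}=\{\mu\mid\dom(\mu)=V,\ \mu\sqsubseteq\sem{P}{D}\}.
\]
In case 1 it has no variable comparisons, and in case 2 it is positive.
\end{lemma}

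\begin{proof}
Let $(G,\gamma)\in\mathcal B_V$. Since $\gamma\sqsubseteq\sem{P}{G}$, the
dataset $G$ is nonempty and contains all values of $\gamma$. Take a fresh
variable $?Z_a$ for each term $a\notin C$ of $G$, and extend $\gamma$ to a
mapping $\nu$ by $\nu(?Z_a)=a$. Let $B$ be the conjunction of all triple
patterns $t$ over $\dom(\nu)\cup C$ with $\nu(t)\in G$. Then
$\var(B)=\dom(\nu)$.

Call a variable of $B$ \emph{open} if its value under $\nu$ is not in $C$.
Let $R$ be the conjunction of
\begin{itemize}
\item $?X=\nu(?X)$ for each variable $?X$ of $B$ that is not open;
\item in case 1, $\neg(?X=c)$ for each open $?X$ and each $c\in C$;
\item in case 2, $?X=?Z_{\nu(?X)}$ for each open $?X\in V$.
\end{itemize}
Let $U_V$ be the UNION of the patterns $\sel{V}(B\vc R)$ over all
$(G,\gamma)\in\mathcal B_V$, with empty conditions omitted. It has the
stated syntactic properties.

Let $\mu\sqsubseteq\sem{P}{D}$ have domain $V$, and take $(G,\gamma)$ and
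$h$ from Lemma~\ref{lem:basis}. Then $h\circ\nu\in\sem{B\vc R}{D}$, and its
restriction to $V$ is $\mu$.

Conversely, let $g\in\sem{B\vc R}{D}$. We show that
$g|_V\sqsubseteq\sem{P}{D}$. In case 2, let $h$ fix $C$ and send each other
term $a$ of $G$ to $g(?Z_a)$. Then $h(G)\subseteq D$ and
$h\circ\gamma=g|_V$, so Lemma~\ref{lem:hom} applies.

In case 1, regard the open variables as fresh terms, and let $S$ consist of
them and of $C$. Then $\nu$ and $g$ define $C$-maps on $S$. The dataset
$G'=\nu^{-1}(G)$ is closed, and its triples are conjuncts of $B$, so
$g(G')\subseteq D$. Let $\gamma'$ send each open variable of $V$ to the
corresponding term and agree with $\gamma$ on the rest of $V$. Since
$\nu\circ\gamma'=\gamma$, Lemma~\ref{lem:pull} gives
$\gamma'\sqsubseteq\sem{P}{G'}$. Since $g\circ\gamma'=g|_V$,
Lemma~\ref{lem:hom} applies again. \qed
\end{proof}

If $\emptyset$ is not live, then $P$ never has an answer. In that case take
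$W=(?X,c,c)\vc(?X=c\wedge?X=d)$ for distinct IRIs $c,d$. Otherwise define
$N_V$ for all live $V$ by (\ref{eq:nf}), where the UNION ranges over the
live sets $V\cup\{?Y\}$. If there are none, let $N_V=U_V$. We have
$\cert(N_V)=V$. The two operands of the OPT in (\ref{eq:nf}) share exactly
the variables in $V$, and these are certain in both. So $N_V$ is well
designed.

We show by downward induction on $V$ that, for closed $D$,
\[
\sem{N_V}{D}=\{\mu\in\max\sem{P}{D}\mid V\subseteq\dom(\mu)\}.
\]
By the induction hypothesis, the right operand in (\ref{eq:nf}) returns the
set $\Theta$ of maximal answers whose domain properly contains $V$. If that
operand is absent, this set is empty. The restriction to $V$ of a member of
$\Theta$ lies in $\sem{U_V}{D}$, so $\sem{U_V}{D}\Join\Theta=\Theta$.

A member $\nu$ of $\sem{U_V}{D}$ is compatible with $\mu\in\Theta$ exactly
when $\mu$ extends it. Moreover, $\nu$ extends to some maximal answer.
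Hence $\nu$ is compatible with no member of $\Theta$ exactly when $\nu$ is
itself a maximal answer. This proves the claim, and $W=N_\emptyset$ is the
required pattern. Every step of the construction is effective. \qed

\begin{remark}\label{rem:df}
The depth-first procedure of~\cite{PAG06} puts
$\Eval_D(P_1\opt P_2,\Omega)=\Omega'\loj\Eval_D(P_2,\Omega')$, where
$\Omega'=\Eval_D(P_1,\Omega)$. Let it join $\Omega$ with $\sem{U_V}{D}$ at
a leaf $U_V$, and pass $\Omega$ to both operands of a UNION. We claim that
$\Eval_D(N_V,\Omega)=\Omega\Join\sem{N_V}{D}$ whenever the members of
$\Omega$ have one common domain contained in $V$.

Indeed, all members of $\Omega'=\Omega\Join\sem{U_V}{D}$ have domain $V$.
By downward induction the result is
$\Omega'\loj(\Omega'\Join\Theta)=\Omega'\loj\Theta$. This equals
$\Omega\Join\sem{N_V}{D}$, since joining with $\Omega$ only selects
mappings by their values on $V$. Starting from the empty mapping, the
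procedure therefore computes $\sem{N_\emptyset}{D}$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:limits}}

We encode first-order sentences in patterns. Negation is simulated by
forcing two incompatible values on one variable, as in the PSPACE-hardness
proof of~\cite{PAG06}. The additional task here is to stay weakly monotone
on the datasets where this simulation breaks down.

Let $\theta$ be a sentence whose relation symbols are binary and are named
by unreserved IRIs other than $\iri{n},\iri{t},\iri{f}$. A dataset $D$
defines a structure $A_D$ with universe
$\{a\mid(a,\iri{n},\iri{n})\in D\}$, in which $p(a,b)$ holds if
$(a,p,b)\in D$. Put $D_{\iri t}=\{z\mid(\iri t,\iri t,z)\in D\}$ and
$D_{\iri f}=\{z\mid(\iri f,\iri f,z)\in D\}$. Suppose that $A_D$,
$D_{\iri t}$ and $D_{\iri f}$ are nonempty. We call $D$ \emph{regular} if
$D_{\iri t}\cap D_{\iri f}=\emptyset$, and \emph{irregular} otherwise.

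In this subsection structures are finite and nonempty, and substructures
need not be induced. Call $\theta$ \emph{monotone} if its truth in a
substructure implies its truth in the whole structure. A structure $A$ is
encoded by the regular dataset consisting of its element triples, its
relation triples, $(\iri t,\iri t,\iri t)$ and $(\iri f,\iri f,\iri f)$.
This dataset and all its subsets are closed in both regimes.

\begin{lemma}\label{lem:encode}
From $\theta$ one can compute a pattern $P_\theta$ of polynomial size,
built from AND, OPT and filters $?X=?Y$, with the following properties.
\begin{enumerate}
\item It has no filters if $\theta$ does not use equality.
\item It is weakly monotone if and only if $\theta$ is monotone.
\item If it is equivalent to a well-designed pattern with $n$ triple
patterns, then every model of $\theta$ has a substructure with at most $n$
elements that satisfies $\theta$.
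\end{enumerate}
\end{lemma}

\begin{proof}
Write $\theta$ using only $\wedge$ and $\neg\exists$, so that a quantifier
in the scope of $j$ others binds $x_{j+1}$. Let $k$ be the resulting
quantifier rank. Let $\mathit{All}_j$ be the conjunction of
$(?X_i,\iri n,\iri n)$ for $0\le i\le j$. For a subformula $\psi$ in the
scope of $j$ quantifiers, define $Q_\psi$ by
\begin{align*}
Q_{p(x_i,x_l)}&=\mathit{All}_j\andp(?X_i,p,?X_l),\\
Q_{x_i=x_l}&=\mathit{All}_j\vc(?X_i=?X_l),\\
Q_{\psi_1\wedge\psi_2}&=Q_{\psi_1}\andp Q_{\psi_2},\\
Q_{\neg\exists x_{j+1}\chi}&=
\big(\mathit{All}_j\opt(Q_\chi\andp(\iri t,\iri t,?Z))\big)\andp(\iri f,\iri f,?Z).
\end{align*}
The last line uses a fresh \emph{auxiliary} variable $?Z$ for each
occurrence of a quantifier.

Let $D$ be regular. By induction, the members of $\sem{Q_\psi}{D}$ all have
the same domain, which consists of $?X_0,\dots,?X_j$ and a set of auxiliary
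variables that depends only on $\psi$. They are exactly the mappings that
send $?X_0,\dots,?X_j$ into $A_D$ so as to satisfy $\psi$, and send these
auxiliary variables into $D_{\iri f}$. In the last case of the induction,
an assignment satisfying $\exists x_{j+1}\chi$ receives values of $?Z$ in
$D_{\iri t}$ and is removed by the final join. Any other assignment leaves
$?Z$ unbound at the OPT and survives the join.

Take one more auxiliary variable $?Y$ and fresh variables $?R,?S,?U$. Let
\[
\mathit{Root}=\mathit{All}_0\andp(\iri t,\iri t,?R)\andp(\iri f,\iri f,?S).
\]
Let $\mathit{Top}$ be the conjunction of $\mathit{All}_k$,
$(\iri t,\iri t,?U)$, $(\iri f,\iri f,?U)$, and $(\iri f,\iri f,?Z)$ for
all auxiliary variables $?Z$, including $?Y$. Define
\[
P_\theta=(\mathit{Root}\opt\mathit{Top})\opt\big(Q_\theta\andp(\iri f,\iri f,?Y)\big).
\]
Claim (1) is clear. To describe $\sem{P_\theta}{D}$, there are three cases.
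\begin{itemize}
\item If $D$ is neither regular nor irregular, then $\mathit{Root}$ has no
match and the result is empty.
\item If $D$ is irregular, then every match of $\mathit{Root}$ joins with
$\mathit{Top}$, and this binds all variables of $P_\theta$. The last OPT
changes nothing, so the result is
$\sem{\mathit{Root}\andp\mathit{Top}}{D}$.
\item If $D$ is regular, then $\mathit{Top}$ has no match. If
$A_D\not\models\theta$, the result is $\sem{\mathit{Root}}{D}$. Otherwise
it consists of all extensions of these mappings that send $?Y$ and a fixed
set of other auxiliary variables into $D_{\iri f}$.
\end{itemize}

Let $D\subseteq D'$ be closed, with $\sem{P_\theta}{D}\neq\emptyset$. If
$D'$ is irregular, then every answer on $D$ extends to a match of
$\mathit{Root}\andp\mathit{Top}$ in $D'$. Otherwise both datasets are
regular, and $A_D$ is a substructure of $A_{D'}$. An answer is then lost
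exactly when $\theta$ holds in $A_D$ and fails in $A_{D'}$. Every pair of a
structure and a substructure arises in this way from their encodings. This
proves (2).

For (3), take an answer that binds $?Y$ on the encoding $D$ of a model. By
Lemma~\ref{lem:witness}, some answer binds $?Y$ on a subset $D_0$ of $D$
with at most $n$ triples. This subset cannot be irregular. So it is
regular, and $A_{D_0}\models\theta$. \qed
\end{proof}

\paragraph{Part 1.}
Let $\theta=\exists x\,p(x,x)$, and suppose that $P_\theta$ is equivalent
to a well-designed pattern $W$ without SELECT. Take fresh IRIs $a,b$, and
encode the structure on $\{a,b\}$ whose only tuple is $p(b,b)$. Some answer
binds $?Y$, sends $?X_0$ to $a$, and does not have $b$ among its values. By
Lemma~\ref{lem:witness}, some answer binds $?Y$ on a subset of the encoding
in which $b$ does not occur. This contradicts the description of
$\sem{P_\theta}{D}$ above.

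\paragraph{Part 2.}
We encode numbers by trees, in the manner of~\cite{FG04}; the corresponding
lower bound for first-order logic appears in~\cite{Ros08}. Use relations
$e_{i,0}$ and $e_{i,1}$ for $0\le i<n$. Every element \emph{$0$-represents}
the number $0$. An element \emph{$(i+1)$-represents} a number $v<\tow(i+1)$
if, for every $w<\tow(i)$, it has an $e_{i,\beta}$-successor that
$i$-represents $w$, where $\beta$ is bit number $w$ of $v$. A
\emph{conflict at level $i$} is an element with an $e_{i,0}$-successor and
an $e_{i,1}$-successor that $i$-represent a common number. Consider the
following property: there is a conflict at some level $i<n$, or some
element $n$-represents a number. It is monotone.

If there is no conflict below level $i$, each element $i$-represents at
most one number. Under that assumption, equality-free formulas of size
$2^{O(i)}$ express that an element $i$-represents a number, that this
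number is the least or the greatest possible, and that two such numbers are
equal, in increasing order, or consecutive. To pass from $i$ to $i+1$,
consider those $e_{i,0}$- and $e_{i,1}$-successors of an element that
$i$-represent a number. The element $(i+1)$-represents a number exactly
when these numbers include $0$ and are closed under adding one below
$\tow(i)-1$. The other predicates are the usual bitwise tests. Each new
formula uses a bounded number of formulas of the previous level.

Let $\theta_n$ be the disjunction of the resulting sentences for ``there is
a conflict at level $i$'', where $i<n$, and for ``some element
$n$-represents a number''. If a conflict exists, the disjunct for the
lowest level with a conflict is true. If none exists, all disjuncts have
their intended meaning. So $\theta_n$ defines the property, and
$P_{\theta_n}$ is a weakly monotone AND/OPT pattern of size $2^{O(n)}$.

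Take the tree whose root $n$-represents $0$, with exactly one child for each
bit position at every inner node. Neither it nor any of its substructures
has a conflict. A substructure that satisfies $\theta_n$ thus contains
distinct elements that $(n-1)$-represent each of the $\tow(n-1)$ possible
numbers. Lemma~\ref{lem:encode}(3) gives the bound.

\paragraph{Part 3.}
By Trakhtenbrot's theorem~\cite{Lib04}, finite satisfiability is
undecidable for sentences $\theta_0$ over binary relations. We may assume
that $\theta_0$ has no equality, by replacing equality with an axiomatized
congruence. For a fresh symbol $q$, the sentence
$\theta_0\wedge\neg\exists x\,q(x,x)$ is monotone if and only if $\theta_0$
has no finite model. Now apply Lemma~\ref{lem:encode}(1,2).

\paragraph{Part 4.}
Use binary relations $\prec$ and $\mathit{succ}$, and unary relations
$\mathit{Min}$ and $\mathit{Max}$ coded as loops. A \emph{chain} is a
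sequence of distinct elements $a_0,\dots,a_s$ with $\mathit{Min}(a_0)$,
$\mathit{succ}(a_{i},a_{i+1})$ for all $i<s$, and $a_i\prec a_j$ for all
$i<j$. It is \emph{exact} if no $a_j$ has a $\prec$-predecessor other than
$a_0,\dots,a_{j-1}$. The property that some chain is inexact or ends in
$\mathit{Max}$ is monotone.

It is also first-order. Write $[x]=\{x\}\cup\{y\mid y\prec x\}$. An element
$x$ ends an exact chain if and only if $[x]$ is closed under
$\prec$-predecessors, is strictly linearly ordered by $\prec$, has its
least element in $\mathit{Min}$, and has consecutive elements related by
$\mathit{succ}$. A shortest inexact chain has one of two forms. It may be a
single element of $\mathit{Min}$ with a $\prec$-predecessor. Otherwise it
is an exact chain ending in some $x$, followed by a
$\mathit{succ}$-successor $x'\notin[x]$ of $x$ whose set of
$\prec$-predecessors properly contains $[x]$. Let $\theta$ be the resulting
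sentence. Then $P_\theta$ is weakly monotone.

A finite linear order, with its successor relation and its endpoints,
satisfies $\theta$. In each of its substructures every chain is exact, and
a chain that ends in $\mathit{Max}$ contains all elements of the order. By
Lemma~\ref{lem:encode}(3), $P_\theta$ has no well-designed equivalent. \qed

\subsection{Proof of Theorem~\ref{thm:sjf}}

One direction is Proposition~\ref{prop:wd}. For the other, let $P$ be
weakly monotone. We use its pattern tree~\cite{LPPS13}. The \emph{nodes}
are $P$ itself and the right operands of its OPT operators, ordered by
containment. Each triple pattern \emph{belongs} to the smallest node that
contains it. A \emph{subtree} is a set $\tau$ of nodes that contains the
root and is closed under parents. Let $B_\tau$ be the conjunction of the
triple patterns that belong to nodes in $\tau$. Distributing AND over UNION
gives $\sem{P^+}{D}=\bigcup_\tau\sem{B_\tau}{D}$.

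Let $\mu\in\sem{B_\tau}{D}$, and let $D_0\subseteq D$ be the image of
$B_\tau$ under $\mu$. Because predicates are distinct, each triple pattern
of $B_\tau$ has exactly one match in $D_0$, and the other triple patterns
have none. These matches are compatible, so $\sem{P}{D_0}=\{\mu\}$. By weak
monotonicity, $\mu\sqsubseteq\sem{P}{D}$. Since
$\sem{P}{D}\subseteq\sem{P^+}{D}$ and all answers of $P$ are maximal,
\begin{equation}\label{eq:max}
\sem{P}{D}=\max\sem{P^+}{D}.
\end{equation}

A node \emph{introduces} a variable if the variable occurs in a triple
pattern that belongs to the node, and in none that belongs to a proper
ancestor. We claim that no variable is introduced twice. Suppose that $?Y$
is introduced by two distinct nodes, and let $\tau_1,\tau_2$ be the paths
from the root to them. Take distinct terms $a,b$. Let $\mu_1$ send every
variable of $B_{\tau_1}$ to $a$. Let $\mu_2$ send $?Y$ to $b$ and every
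other variable of $B_{\tau_2}$ to $a$. Let $D$ be the union of the images
of $B_{\tau_1}$ under $\mu_1$ and of $B_{\tau_2}$ under $\mu_2$.

The triple patterns that belong to both paths do not mention $?Y$. So every
triple pattern of $P$ has at most one match in $D$. By induction, $P$ has
at most one answer on $D$. By (\ref{eq:max}), that answer must extend both
$\mu_1$ and $\mu_2$, which disagree on $?Y$. This proves the claim.

For a node $v$ with children $v_1,\dots,v_s$, let $\tau(v)$ be the path
from the root to $v$, and define
\[
W_v=(\cdots(B_{\tau(v)}\opt W_{v_1})\cdots)\opt W_{v_s}.
\]
A variable shared by the two operands of one of these OPT operators occurs
in $B_{\tau(v)}$, since otherwise it would be introduced twice. It is
therefore certain in both operands. So the pattern $W$ obtained at the root
is well designed, and its size is $O(|P|^2)$. After distributing AND over
UNION, $W^+$ and $P^+$ differ only by repeated triple patterns. By
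Lemma~\ref{lem:plus} and (\ref{eq:max}),
\[
\sem{W}{D}=\max\sem{W^+}{D}=\max\sem{P^+}{D}=\sem{P}{D}.
\]
\qed

\end{document}
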